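\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The multiplicative Schwarz method with matrix-dependent subdomains:
uniform bounds for block diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

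\begin{document}
\maketitle

\begin{abstract}
We study the multiplicative Schwarz method with exact local solves for real
matrices with $n$ block rows and blocks of size $d\times d$. We assume only row
block diagonal dominance in some induced norm and a nonsingular comparison
matrix. For every $J\le n$ and $0<\eta\le1$ we prove that there are $J$
subdomains, each with at most $\lceil(1+\eta)n/J\rceil$ block rows, such that all
but $O(dJ/\eta)$ eigenvalues of the preconditioned matrix have modulus at least
$c\,\eta^2/\ln^3(4n)$. The constants are absolute. In particular, they do not
depend on the sparsity pattern, the nonsymmetry or the condition number. The order
$dJ$ is optimal, and the statement is false for symmetric positive definite
matrices. We also obtain uniform error bounds for two-level methods with suitable,
in general nonlocal, coarse spaces. For fixed $d$, $J$ and $\eta$ and dominance in
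an $\ell_p$-norm, preconditioned GMRES without a coarse space needs a number of
steps that is polylogarithmic in $n$, the inverse tolerance and the condition
number of the comparison matrix. The subdomains depend on the matrix. At the price
of further logarithmic factors they can be computed by a randomized algorithm from
polylogarithmically many scalar $M$-matrix systems.
\end{abstract}

\section{Introduction}\label{sec:intro}

The multiplicative Schwarz method solves a linear algebraic system
\begin{equation}\label{eq:sys}
\cA u=b
\end{equation}
by sweeping over subsets of the unknowns, called subdomains, and solving the
equations of each subdomain while the other unknowns are frozen. For the Poisson
equation its behavior is well understood. With $J$ generously overlapping
subdomains only about $J$ error components decay slowly, and a coarse space of
that dimension gives a rate independent of the mesh; see~\cite{TosWid05}.

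Much less is known for nonsymmetric matrices. The algebraic theory for $M$- and
$H$-matrices~\cite{BenFroNabSzy01,BruPedSzy04} proves convergence, but no rate that
is uniform over these classes. The theory of Cai and Widlund~\cite{CaiWid93} needs
a coarse mesh that is fine relative to the convection. Spectral coarse
spaces~\cite{GalEfe10,SpiEtAl14}, including their non-self-adjoint and algebraic
versions~\cite{BooEtAl23,AldJolRee23}, take as many local eigenvectors as the
problem requires, and this number depends on the coefficients.

Echeverr\'{\i}a, Liesen and Tich\'y~\cite{EchLieTic21}, building
on~\cite{EchLieSzyTic18}, proposed to base the analysis on block diagonal dominance
in the sense of~\cite{EchLieNab18}. For two subdomains that share a mesh line with
$N$ unknowns they derived error bounds, which are very accurate for a
convection-diffusion problem with constant flow across that line. They also showed
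that the iteration matrix has rank at most $N$. Hence there are at most $N$ slow
components, and preconditioned GMRES terminates within $N+1$ steps. For a
recirculating flow the number of slow components can really be of order $N$, even
with generous overlap; see Example~\ref{ex:flow}.

We show that this is caused by the choice of the subdomains. \emph{If the
subdomains may depend on the matrix, then block diagonal dominance implies the
behavior known for the Poisson equation, up to logarithmic factors.} More
precisely, let $\cA$ have $n$ block rows and $d\times d$ blocks, and let it be row
block diagonally dominant with a nonsingular comparison matrix. Given $J\le n$ and
$0<\eta\le1$, there are $J$ subdomains with at most $\lceil(1+\eta)n/J\rceil$ block
rows each, and numbers
\[
q=O\bigl(\eta^{-2}\ln^3(4n)\bigr),\qquad r=O(dJ/\eta),
\]
such that the iteration matrix $T$ has the following properties
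(Theorem~\ref{thm:main}).
\begin{itemize}
\item At most $r$ eigenvalues of $I-T$ have modulus at most $1/(3q)$.
\item There is a coarse space of dimension at most $qr$ for which the two-level
method has convergence factor at most $2^{-1/q}$. Dimension $r$ suffices for the
factor $1/2$ per $2q$ sweeps if iterates are averaged.
\item Without a coarse space, polynomial acceleration reduces the error by a factor
$\delta$ in $O(q\,(r\ln(2nd\kappa)+\ln(1/\delta)))$ steps, where $\kappa$ is the
norm of the inverse comparison matrix.
\end{itemize}
No geometry, sparsity or symmetry is assumed. The result covers upwind
discretizations with arbitrary flows on arbitrary tensor product meshes in any
dimension, as well as coupled systems whose matrices are neither $M$- nor
$H$-matrices. We are not aware of an earlier result of this kind even for
symmetric $M$-matrices with arbitrary entries. The theorem is an existence
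statement and its constants are large. Theorem~\ref{thm:alg} gives a construction
with weaker, but still polylogarithmic, factors.

The proof views a sweep as a piece of a random walk. We mark the walk at a random
time and call two indices close if walks started from them are marked at similarly
distributed places. A fixed point argument tunes the marking probabilities so that
small balls in this distance contain few indices, while few distributions suffice
to cover all the others. The subdomains are unions of small balls, and an entropy
estimate shows that the walk is marked or absorbed within few sweeps.

Some related ideas should be mentioned. Decompositions of undirected graphs into
parts with few large eigenvalues appear in~\cite{AroBarSte15}, and decompositions
that shortcut reversible random walks in~\cite{KelMad09,Sch18}. Entropy is used to
control harmonic functions in~\cite{BenEtAl15}. Clusters that follow a nonvanishing
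flow are used for hierarchical matrices in~\cite{SauEtAl25}. Other tools are
credited where they are used.

Section~\ref{sec:schwarz} states the method and the assumptions. In
Section~\ref{sec:structure} we reduce the analysis to a property of a scalar random
walk, and in Section~\ref{sec:choice} we find subdomains with this property. The
error bounds follow in Section~\ref{sec:bounds} and the algorithm in
Section~\ref{sec:alg}. Section~\ref{sec:application} treats convection-diffusion
problems, and Section~\ref{sec:conclusions} discusses limitations and extensions.

\section{The multiplicative Schwarz method}\label{sec:schwarz}

Let $V=\{1,\dots,n\}$ and $\cA=[A_{xy}]_{x,y\in V}$, with
$A_{xy}\in\R^{d\times d}$ and nonsingular diagonal blocks. We fix any norm
$\|\cdot\|$ on $\R^d$ and put $\|u\|_\infty=\max_x\|u_x\|$ for $u\in(\R^d)^n$.
Induced matrix norms are denoted in the same way. Define $P\in\R^{n\times n}$ by
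\[
P_{xy}=\|A_{xx}^{-1}A_{xy}\|\quad(x\ne y),\qquad P_{xx}=0 .
\]
We call $I-P$ the \emph{comparison matrix} and assume throughout that
\begin{equation}\label{eq:dom}
\sum_{y\in V}P_{xy}\le1\quad\text{for all }x\in V,
\qquad\text{and}\qquad I-P\ \text{ is nonsingular.}
\end{equation}
The first condition is row block diagonal dominance as defined
in~\cite{EchLieNab18}. Given the first, the second holds, for example, if $P$ is
irreducible and one inequality is strict. By the Perron--Frobenius theorem the
spectral radius of $P$ is less than one. We write
\[
\kappa=\|(I-P)^{-1}\|_\infty .
\]

A \emph{decomposition} is a family $\Omega_1,\dots,\Omega_J$ of subsets with union
$V$. If $R_i$ is the restriction to the blocks in $\Omega_i$, then a local solve and
a sweep multiply the error by
\[
Q_i=I-R_i^T(R_i\cA R_i^T)^{-1}R_i\cA
\qquad\text{and}\qquad T=Q_J\cdots Q_1,
\]
respectively. We put $Q_i=I$ if $\Omega_i$ is empty. The iteration is
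$u^{(k+1)}=Tu^{(k)}+v$, and the preconditioned system is $(I-T)u=v$, where $v$ is
the result of one sweep applied to the zero vector. The mean of the $\ell$ iterates
$u^{(q)},\dots,u^{(q+\ell-1)}$ has the error matrix
\begin{equation}\label{eq:M}
M_\ell=\frac1\ell\bigl(T^q+\dots+T^{q+\ell-1}\bigr),\qquad 1\le\ell\le q .
\end{equation}

A \emph{coarse correction of dimension $k$} multiplies the error by
\[
Q_0=I-Z(W^T\cA Z)^{-1}W^T\cA,\qquad Z,W\in\R^{nd\times k}.
\]
Every projection with a $k$-dimensional kernel is of this form: write it as
$I-ZY^T$ with $Y^TZ=I$ and take $W=\cA^{-T}Y$.

Let $\widehat Q_i$, $\widehat T$ and $\widehat M_\ell$ be the $n\times n$ matrices
obtained from the same decomposition when $\cA$ is replaced by $I-P$.

\begin{lemma}\label{lem:compare}
All principal block submatrices of $\cA$ are nonsingular. Moreover,
$\|(T^j)_{xy}\|\le(\widehat T^j)_{xy}$ and
$\|(M_\ell)_{xy}\|\le(\widehat M_\ell)_{xy}$ for all $x,y\in V$ and $j\ge0$.
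\end{lemma}

\begin{proof}
Let $B=I-\diag(A_{xx})^{-1}\cA$, so that $\|B_{xy}\|=P_{xy}$. For
$\Omega\subseteq V$, the Neumann series of $(I-B_{\Omega\Omega})^{-1}$ is dominated
blockwise by that of $(I-P_{\Omega\Omega})^{-1}$, and hence it converges. For
$\Omega=\Omega_i$ the vector $Q_ie$ agrees with $e$ on the complement $\Omega^c$,
and on $\Omega$ it equals
$(I-B_{\Omega\Omega})^{-1}B_{\Omega\Omega^c}\,e_{\Omega^c}$. Thus
$\|(Q_i)_{xy}\|\le(\widehat Q_i)_{xy}$. Such bounds are preserved by products and
means.
\end{proof}

Let $X_0,X_1,\dots$ be the Markov chain that moves from $x$ to $y$ with probability
$P_{xy}$, and with the remaining probability to an absorbing state $\dagger$. It
reaches $\dagger$ almost surely. We write $\PP_x$ and $\EE_x$ when $X_0=x$. By the
last proof, $(\widehat Q_i)_{xy}$ is the probability that the first position of the
walk outside $\Omega_i$ is $y$.

We therefore divide the walk into \emph{sweeps}, each consisting of the
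\emph{phases} $J,J-1,\dots,1$. Phase $i$ lasts until the walk is outside
$\Omega_i$, and it may have length zero. If $\sigma_j$ is the time at which the
$j$th sweep ends, then
\begin{equation}\label{eq:walk}
(\widehat T^j)_{xy}=\PP_x(X_{\sigma_j}=y).
\end{equation}
In particular, $\|T\|_\infty\le1$. A sweep that starts in $V$ contains at least one
step, so $\widehat M_\ell^{\,j}\one\le\widehat T^j\one\le P^j\one$, where $\one$ is
the vector of ones. Summing over $j$ gives
\begin{equation}\label{eq:resolvent}
\|(I-M_\ell)^{-1}\|_\infty\le\kappa .
\end{equation}

\section{Structure and norms of the iteration matrices}\label{sec:structure}

We regard a nonnegative vector $\nu\in\R^n$ as a measure on $V$, with mass
$\nu(V)$. The \emph{excess} of a measure $p$ over $\nu$ is
\[
\exc(p,\nu)=\sum_{y\in V}\max\{p(y)-\nu(y),0\}.
\]
It is convex in $p$ and vanishes at $p=0$. Hence a bound on the excess is preserved
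by \emph{subconvex combinations}, that is, nonnegative combinations whose
coefficients sum to at most one.

\begin{definition}\label{def:type}
A decomposition has \emph{type $(q,\omega)$} if, for every ordering of its
subdomains and every $1\le\ell\le q$, there is a measure $\nu$ with
$\nu(V)\le\omega q/\ell$ over which every row of $\widehat M_\ell$ has excess at
most $1/8$.
\end{definition}

This is a quantitative form of Doeblin's condition~\cite[Chapter~V]{Doo53}. It
involves only the scalar matrix $P$. The next lemma turns it into a statement about
the block matrix $M_\ell$. Its proof combines the factorization of $2$-summing
operators (see~\cite{Pie87}) with Rota's renorming~\cite{Rot60}.

\begin{lemma}\label{lem:hilbert}
Suppose that every row of $\widehat M_\ell$ has excess at most $1/8$ over $\nu$.
Then there is an inner product norm $\|\cdot\|_\Sigma$ on $\R^{nd}$ with
\begin{equation}\label{eq:equiv}
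\tfrac12\|u\|_\infty\le\|u\|_\Sigma\le\sqrt{nd}\,\|u\|_\infty
\end{equation}
in which $M_\ell$ has at most $\frac{128}{3}d\,\nu(V)$ singular values larger than
$1/2$. The same bound holds for the number of eigenvalues of modulus larger than
$1/2$, counted with algebraic multiplicity.
\end{lemma}

\begin{proof}
We drop the index $\ell$. By John's theorem~\cite{Joh48} we can choose coordinates
in $\R^d$ such that $\|z\|\le\|z\|_2$ for all $z$, and
\[
I_d=\sum_jc_jf_jf_j^T,\qquad c_j>0,\qquad\sum_jc_j=d,
\]
where each $f_j$ has norm one in the norm dual to $\|\cdot\|$. In particular,
$\|z\|_2\le\sqrt d\,\|z\|$.

Write $M=E+H$, where $H_{xy}=\min\{1,\nu(y)/\widehat M_{xy}\}M_{xy}$, and
$H_{xy}=0$ if $\widehat M_{xy}=0$. Then $\|E\|_\infty\le1/8$ and
$\|H_{xy}\|\le(\widehat M_{xy}\nu(y))^{1/2}$. Hence $H=FG$ with
$G=\diag(\nu(y)^{1/2}I_d)$ and $\|F_{xy}\|\le\widehat M_{xy}^{1/2}$. The rows of
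$\widehat M$ sum to at most one, so the Cauchy--Schwarz inequality gives
$\|Fu\|_\infty\le\|u\|_2$. Define
\[
\Sigma=\sum_{j\ge0}16^jE^j(I+FF^T)(E^j)^T,
\qquad\|u\|_\Sigma^2=u^T\Sigma^{-1}u .
\]
Let $\|\cdot\|_*$ be dual to $\|\cdot\|_\infty$. For every $\varphi$ we have
$\|\varphi\|_2\le\|\varphi\|_*$, $\|F^T\varphi\|_2\le\|\varphi\|_*$ and
$\|E^T\varphi\|_*\le\|\varphi\|_*/8$. Thus the series converges, and
\begin{equation}\label{eq:Sigma}
\varphi^T\Sigma\varphi\le2\sum_{j\ge0}4^{-j}\|\varphi\|_*^2
=\tfrac83\|\varphi\|_*^2 .
\end{equation}
This implies the first inequality in \eqref{eq:equiv}. The second follows from
$\Sigma\succeq I$.

Put $\widetilde E=\Sigma^{-1/2}E\Sigma^{1/2}$ and
$\widetilde H=\Sigma^{-1/2}H\Sigma^{1/2}$. Since $16E\Sigma E^T\preceq\Sigma$, we
have $\|\widetilde E\|_2\le1/4$. Since $FF^T\preceq\Sigma$, the Frobenius norm of
$\widetilde H$ satisfies, by \eqref{eq:Sigma},
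\[
\|\widetilde H\|_F^2\le\tr(G\Sigma G)
=\sum_y\nu(y)\sum_jc_jf_j^T\Sigma_{yy}f_j\le\tfrac83d\,\nu(V).
\]
At most $16\|\widetilde H\|_F^2$ singular values of $\widetilde H$ exceed $1/4$,
which proves the first assertion. Finally, transform $\widetilde E+\widetilde H$
unitarily to triangular form. Each diagonal entry of modulus larger than $1/2$
requires a diagonal entry of the transformed $\widetilde H$ of modulus larger than
$1/4$. There are at most $16\|\widetilde H\|_F^2$ such entries.
\end{proof}

The times $\sigma_j$ depend on the subdomains that we want to find. We therefore
introduce a random time that does not. Let $a\in[0,1]^n$. At each time $t\ge0$ with
$X_t\in V$ we toss an independent coin with success probability $a_{X_t}$. Let
$\zeta$ be the time of the first success. The walk itself is not affected. Its
\emph{mark} is $X_\zeta$ if $\zeta<\infty$, and $\dagger$ otherwise. We denote the
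distribution of the mark under $\PP_x$ by $\pi_x$. Its restriction to $V$ is row
$x$ of
\begin{equation}\label{eq:S}
S(a)=\bigl(I-(I-D)P\bigr)^{-1}D,\qquad D=\diag(a),
\end{equation}
which depends continuously on $a$. Let
\[
\cN_t=\{X_t\in V\text{ and }\zeta\ge t\}
\]
be the event that the walk arrives at time $t$ neither absorbed nor marked. These
events decrease in $t$.

\begin{lemma}\label{lem:transfer}
Suppose that a measure $\mu$ and an integer $q\ge1$ satisfy
\begin{equation}\label{eq:two}
\exc(\pi_x,\mu)\le\tfrac1{16}\qquad\text{and}\qquad
\PP_x(\cN_{\sigma_q})\le\tfrac1{16}
\end{equation}
for all $x\in V$ and all orderings of the subdomains. Then the decomposition has
type $(q,\omega)$ with $\omega=2\sum_i\mu(\Omega_i)$.
\end{lemma}

\begin{proof}
Fix an ordering and $\ell$, and define the measures
\[
\Gamma_y=\frac1\ell\sum_{i:\,y\in\Omega_i}\ \sum_{l=0}^{2q-1}
\bigl(\text{row $y$ of }\widehat Q_i\cdots\widehat Q_1\widehat T^l\bigr),
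\qquad\nu=\sum_{y\in V}\mu(y)\Gamma_y .
\]
Then $\nu(V)\le\omega q/\ell$. By \eqref{eq:walk}, row $x$ of $\widehat M_\ell$ is
the mean of the distributions of $X_{\sigma_j}$ on $V$ for $q\le j<q+\ell$. The
event $\zeta\ge\sigma_q$ contributes mass at most $\PP_x(\cN_{\sigma_q})\le1/16$.

If $\zeta<\sigma_q$, then the step from time $\zeta$ to $\zeta+1$ belongs to a
phase $i$ of a sweep $k\le q$, and $y=X_\zeta$ lies in $\Omega_i$. Both $i$ and $k$
are determined by $X_0,\dots,X_\zeta$. By the strong Markov property, the
conditional distribution of $X_{\sigma_j}$ on $V$ is row $y$ of
$\widehat Q_i\cdots\widehat Q_1\widehat T^{j-k}$. Its mean over $j$ has mass at most
one and is bounded by $\Gamma_y$. The event $\zeta<\sigma_q$ therefore contributes
$\sum_{y\in V}\pi_x(y)\gamma_{xy}$, with measures $\gamma_{xy}\le\Gamma_y$ of mass
at most one. Replacing $\pi_x(y)$ by $\min\{\pi_x(y),\mu(y)\}$ removes mass at most
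$1/16$, and what remains is bounded by $\nu$.
\end{proof}

The second condition in \eqref{eq:two} will be verified with a potential function.

\begin{lemma}\label{lem:potential}
Let $\Phi:V\to[0,\Lambda]$ and $\gamma>0$. Suppose that every $x\in V$ lies in a
set $B_x$ that is contained in one of the subdomains, and that
\begin{equation}\label{eq:potential}
\EE_x[\Phi(X_1);\cN_1]\le\Phi(x),\qquad
\EE_x[\Phi(X_\tau)+\gamma;\cN_\tau]\le\Phi(x),
\end{equation}
where $\tau$ is the first time outside $B_x$. Then
$\PP_x(\cN_{\sigma_q})\le\Lambda/(q\gamma)$ for all $x$, all $q$ and all orderings.
\end{lemma}

\begin{proof}
By the first inequality, the process that equals $\Phi(X_t)+\gamma$ on $\cN_t$ and
zero otherwise is a bounded supermartingale. If $B_x\subseteq\Omega_i$, then the
walk is outside $B_x$ at the end of phase $i$. Hence $\tau\le\sigma_1$, and the
second inequality in \eqref{eq:potential} also holds with $\sigma_1$ in place of
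$\tau$. Applying it at the start of each of $q$ sweeps gives
$\gamma\sum_{k=1}^q\PP_x(\cN_{\sigma_k})\le\Phi(x)\le\Lambda$. The last term of the
sum is the smallest.
\end{proof}

\section{Choice of the subdomains}\label{sec:choice}

Each $a\in[0,1]^n$ defines the pseudometric $\dist(x,y)=\|\pi_x-\pi_y\|_1$ on $V$.
For $a=0$ all indices have distance zero, and for $a=\one$ distinct indices have
distance two. The following lemma finds the right scale between these extremes at
all indices simultaneously. It is the main step of the analysis.

\begin{lemma}\label{lem:fixed}
Let $1\le s<n$ be an integer and let $0<\Delta\le1$. There are $a\in[0,1]^n$ and a
measure $\mu$ such that
\begin{enumerate}
\item[(i)] every set of diameter less than $\Delta$ has at most $s$ elements;
\item[(ii)] $\mu(V)\le n/(s+1)$, and $\exc(\pi_x,\mu)\le\Delta$ for all $x\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
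Let $f_x(a)$ be the $(s+1)$st smallest of the $n$ numbers $\dist(x,y)$, $y\in V$.
It is continuous in $a$. By Brouwer's theorem, the map
\[
a\mapsto\bigl(\min\{1,\max\{0,\,a_x+\Delta-f_x(a)\}\}\bigr)_{x\in V}
\]
has a fixed point in $[0,1]^n$. At this point, $f_x<\Delta$ implies $a_x=1$, and
$f_x>\Delta$ implies $a_x=0$.

Suppose that a set of diameter less than $\Delta$ has at least $s+1\ge2$ elements.
Each of them has $f_x<\Delta$, hence $a_x=1$, and so $\pi_x$ is the point mass at
$x$. Two of these have distance two, a contradiction. This proves (i).

Let $V_+=\{x:a_x>0\}$. For $x\in V_+$ we have $f_x\le\Delta$, so the closed ball of
radius $\Delta$ around $x$ has at least $s+1$ elements. Choose a maximal subset
$V_*\subseteq V_+$ with pairwise distances larger than $2\Delta$. The balls around
its elements are disjoint, which gives $|V_*|\le n/(s+1)$. Let $\mu$ be the
restriction of $\sum_{z\in V_*}\pi_z$ to $V$.

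Every $x\in V_+$ is within $2\Delta$ of some $z\in V_*$. Since $\pi_x$ and $\pi_z$
are probability vectors, $\exc(\pi_x,\mu)\le\frac12\dist(x,z)\le\Delta$. A walk from
any other $x$ must enter $V_+$ before a coin can succeed. On $V$, the measure
$\pi_x$ is therefore a subconvex combination of the measures $\pi_{x'}$ with
$x'\in V_+$, and it satisfies the same bound.
\end{proof}

Next we cover $V$ by slightly overlapping sets of small diameter. The proof uses
the exponential shifts of Miller, Peng and Xu~\cite{MilPenXu13}.

\begin{lemma}\label{lem:cover}
Let $\dist$ be a pseudometric and $\mu$ a measure on $V$. Let $\Delta>0$,
$0<\eta\le1$ and $\rho=\eta\Delta/(64\ln(4n))$. There are sets $C_z$, $z\in V$, of
diameter less than $\Delta$ such that every closed ball of radius $\rho$ lies in
one of them, and
\[
\sum_z|C_z|\le(1+\eta/2)\,n,\qquad\sum_z\mu(C_z)\le\tfrac32\mu(V).
\]
\end{lemma}

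\begin{proof}
Let $\xi_z$, $z\in V$, be independent exponential random variables with rate
$\beta=4\ln(4n)/\Delta$, and put
\[
\phi(x)=\max_z\,\bigl(\xi_z-\dist(x,z)\bigr),\qquad
C_z=\{x:\xi_z-\dist(x,z)\ge\phi(x)-2\rho\}.
\]
The function $\phi$ is nonnegative and $1$-Lipschitz. If $z$ attains the maximum
for $x$, then $C_z$ contains the ball of radius $\rho$ around $x$. With probability
at least $3/4$ all $\xi_z$ are less than $\Delta/4$. In that case $x\in C_z$ implies
$\dist(x,z)\le\xi_z+2\rho<\Delta/2$, so all diameters are less than $\Delta$.

For every real $t$ we have
$\PP(\xi_z\ge t-2\rho)\le e^{2\beta\rho}\,\PP(\xi_z\ge t)$, and $2\beta\rho=\eta/8$.
Conditioning on the other variables shows that $\PP(x\in C_z)$ is at most
$e^{\eta/8}$ times the probability that $z$ attains the maximum for $x$. Ties have
probability zero. Hence the number $N_x\ge1$ of sets containing $x$ satisfies
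\[
\EE(N_x-1)\le e^{\eta/8}-1\le\eta/6 .
\]
By Markov's inequality, each of the bounds $\sum_x(N_x-1)\le\eta n/2$ and
$\sum_x\mu(x)(N_x-1)\le\eta\mu(V)/2$ fails with probability at most $1/3$. Since
$1/4+2/3<1$, some outcome has all the required properties.
\end{proof}

\begin{proposition}\label{prop:type}
Assume \eqref{eq:dom}, and let $1\le J\le n$ and $0<\eta\le1$. There is a
decomposition into $J$ subdomains with $|\Omega_i|\le\lceil(1+\eta)n/J\rceil$ that
has type $(q,\omega)$, where
\[
q=\lceil2^{25}\eta^{-2}\ln^3(4n)\rceil,\qquad\omega=6J/\eta .
\]
\end{proposition}

\begin{proof}
Let $s=\lfloor\eta n/(2J)\rfloor$. If $s=0$, then $n<2J/\eta$. We can then take any
partition into sets of size at most $\lceil n/J\rceil$, with the counting measure
as $\nu$.

Otherwise apply Lemma~\ref{lem:fixed} with $\Delta=1/16$, and then
Lemma~\ref{lem:cover}. We obtain $\mu(V)\le2J/\eta$, $|C_z|\le s$ and
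$\rho=2^{-10}\eta/\ln(4n)$. Distribute the sets $C_z$ among $J$ groups, always adding
the next set to a group with the smallest sum of sizes. Let $\Omega_i$ be the union
of group $i$. Then
\begin{equation}\label{eq:merge}
|\Omega_i|\le(1+\eta/2)\,n/J+s\le(1+\eta)\,n/J,
\end{equation}
and $\sum_i\mu(\Omega_i)\le3J/\eta$. By Lemma~\ref{lem:transfer} it remains to prove
the second inequality in \eqref{eq:two}.

Let $Y_t$ be the conditional distribution of the mark, given $X_0,\dots,X_t$ and
the coins tossed before time $t$. This is a bounded martingale with $Y_0=\pi_x$,
and $Y_t=\pi_{X_t}$ on $\cN_t$. Let $h$ denote entropy and $\mathrm{KL}$ relative
entropy. For every almost surely finite stopping time $\tau$ we have
$\EE_xY_\tau=\pi_x$, and hence
\[
h(\pi_x)=\EE_x\bigl[h(Y_\tau)+\mathrm{KL}(Y_\tau\,\|\,\pi_x)\bigr]
\ge\EE_x\bigl[h(\pi_{X_\tau})+\tfrac12\dist(x,X_\tau)^2;\,\cN_\tau\bigr].
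\]
Here we used $h\ge0$ and Pinsker's inequality
$\mathrm{KL}(p\,\|\,p')\ge\frac12\|p-p'\|_1^2$. Thus Lemma~\ref{lem:potential}
applies with $\Phi(x)=h(\pi_x)$, $\Lambda=\ln(n+1)$, $\gamma=\rho^2/2$, and the
closed ball of radius $\rho$ around $x$ as $B_x$. It yields
$\PP_x(\cN_{\sigma_q})\le2\ln(n+1)/(q\rho^2)\le1/16$.
\end{proof}

\section{Eigenvalue and error bounds}\label{sec:bounds}

Proposition~\ref{prop:type} and Lemma~\ref{lem:hilbert} lead to our main result.

\begin{theorem}\label{thm:main}
Suppose that $\cA$ satisfies \eqref{eq:dom}. Let $1\le J\le n$, $0<\eta\le1$, and
\[
q=\lceil2^{25}\eta^{-2}\ln^3(4n)\rceil,\qquad r=256\,dJ/\eta .
\]
There is a decomposition into $J$ subdomains with
$|\Omega_i|\le\lceil(1+\eta)n/J\rceil$, depending only on $P$, $J$ and $\eta$, such
that the following holds for every ordering of the subdomains.
\begin{enumerate}
\item[(i)] Counted with algebraic multiplicity, at most $r$ eigenvalues $\lambda$ of
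$T$ satisfy $|1-\lambda|\le1/(3q)$, and at most $qr$ satisfy $|\lambda|>2^{-1/q}$.
\item[(ii)] There is a coarse correction $Q_0$ of dimension at most $qr$ with
\[
\|(TQ_0)^k\|_\infty\le4\sqrt{qnd}\;2^{-k/q},\qquad k=0,1,2,\dots
\]
\item[(iii)] There is a coarse correction $Q_0$ of dimension at most $r$ with
\[
\|(M_qQ_0)^k\|_\infty\le2\sqrt{nd}\;2^{-k},\qquad k=0,1,2,\dots,
\]
where $M_q=(T^q+\dots+T^{2q-1})/q$.
\item[(iv)] For every $0<\delta<1$ there is a real polynomial $p$ with $p(1)=1$,
$\|p(T)\|_\infty\le\delta$, and
\begin{equation}\label{eq:steps}
\deg p\le Cq\,\bigl(r\ln(2nd\kappa)+\ln(1/\delta)\bigr),
\end{equation}
where $C$ is an absolute constant. If $\|\cdot\|$ is an $\ell_p$-norm, then GMRES
for $(I-T)u=v$, in exact arithmetic, reduces the Euclidean residual norm by the
factor $\delta$ within a number of steps bounded as in \eqref{eq:steps}.
\end{enumerate}
\end{theorem}

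\begin{proof}
Take the decomposition from Proposition~\ref{prop:type}. We use only that it has
type $(q,\omega)$ and that $r=\frac{128}{3}d\omega\ge1$. By
Lemma~\ref{lem:hilbert}, $M_1=T^q$ has at most $qr$, and $M_q$ at most $r$, singular
values or eigenvalues of modulus larger than $1/2$. The singular values refer to
the respective inner products.

(i) The second assertion is the statement about the eigenvalues of $T^q$. Every
eigenvalue of $T$ has $|\lambda|\le1$, so $|1-\lambda^j|\le j|1-\lambda|$. If
$|1-\lambda|\le1/(3q)$, then the corresponding eigenvalue of $M_q$ differs from one
by at most $(3q-1)/(6q)<1/2$. This proves the first assertion.

(ii) Use the norm $\|\cdot\|_\Sigma$ for $\ell=1$. There is a subspace $\mathcal U$
of codimension at most $qr$ on which $\|T^qu\|_\Sigma\le\frac12\|u\|_\Sigma$. Define
another inner product norm by
\[
\|u\|_\circ^2=\sum_{j=0}^{q-1}4^{j/q}\|T^ju\|_\Sigma^2 .
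\]
For $u\in\mathcal U$ we have
\[
4^{1/q}\|Tu\|_\circ^2=\|u\|_\circ^2-\|u\|_\Sigma^2+4\|T^qu\|_\Sigma^2
\le\|u\|_\circ^2 .
\]
Let $Q_0$ be the projection onto $\mathcal U$ that is orthogonal for
$\|\cdot\|_\circ$. Then $\|TQ_0\|_\circ\le2^{-1/q}$. The assertion follows because
\eqref{eq:equiv} and $\|T\|_\infty\le1$ give
$\frac12\|u\|_\infty\le\|u\|_\circ\le2\sqrt{qnd}\,\|u\|_\infty$.

(iii) Use the norm $\|\cdot\|_\Sigma$ for $\ell=q$. Let $Q_0$ be the orthogonal
projection whose kernel is spanned by the right singular vectors of $M_q$ with
singular values larger than $1/2$. Then $\|M_qQ_0\|_\Sigma\le1/2$, and
\eqref{eq:equiv} gives the assertion.

(iv) We truncate a perturbation determinant; cf.~\cite{Nev93} for this technique.
Keep the notation of (iii), and put $M=M_q$, $E=MQ_0$, $L=M(I-Q_0)$ and
$\chi=2\sqrt{nd}$. Then $L$ has rank at most $r$. By \eqref{eq:equiv} and
\eqref{eq:resolvent},
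\[
\|E\|_\Sigma\le\tfrac12,\qquad\|L\|_\Sigma\le\chi,\qquad
\|(I-M)^{-1}\|_\Sigma\le\chi\kappa .
\]
For complex $|z|<2$ let $N(z)=zL(I-zE)^{-1}$, so that $I-zM=(I-N(z))(I-zE)$. The
functions
\[
f(z)=\det(I-N(z))=\sum_{j\ge0}f_jz^j,\qquad
G(z)=(I-zE)^{-1}\operatorname{adj}(I-N(z))
\]
are analytic there, and $G(z)=f(z)(I-zM)^{-1}$ near zero. The $k$th Taylor
coefficient of $G$ is therefore $g_k(M)$, where $g_k(t)=\sum_{j=0}^kf_jt^{k-j}$.

On $|z|=3/2$ at most $r$ singular values of $I-N(z)$ exceed one, and none exceeds
$1+6\chi\le7\chi$. Thus $|f|\le(7\chi)^r$ and $\|G\|_\Sigma\le4(7\chi)^r$ on this
circle. Cauchy's estimates give
\[
\|g_k(M)\|_\Sigma\le4(7\chi)^r(2/3)^k,\qquad
|g_k(1)-f(1)|\le2(7\chi)^r(2/3)^k .
\]
Moreover, $1/|f(1)|=|\det(I+L(I-M)^{-1})|\le(1+\chi^2\kappa)^r$. Put
$\theta_k=(7\chi(1+\chi^2\kappa))^r(2/3)^k$. If $\theta_k\le\delta/(8\chi)$, then
$|g_k(1)|\ge|f(1)|/2$ and
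\[
\|g_k(M)/g_k(1)\|_\infty\le8\chi\theta_k\le\delta .
\]
This holds for some $k=O(r\ln(2nd\kappa)+\ln(1/\delta))$. Since $M$ is a polynomial
in $T$ of degree less than $2q$ that takes the value one at one, we obtain $p$.

For an $\ell_p$-norm on $\R^d$ we have $\|p(T)\|_2\le\sqrt{nd}\,\|p(T)\|_\infty$.
The statement about GMRES follows from its minimization property, with $\delta$
replaced by $\delta/\sqrt{nd}$.
\end{proof}

The following examples rest on a simple observation. Suppose that $\cA(t)$ tends to
a singular matrix $\cA(0)$ as $t\to0$, and that the local matrices of $\cA(0)$ are
nonsingular. Then the iteration matrices converge, and their limit fixes the kernel
of $\cA(0)$. Hence at least $\dim\ker\cA(0)$ eigenvalues of $T$ tend to one. For
given $n$ and $J$ there are finitely many decompositions, so this convergence is
uniform over all those to which the observation applies.

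\begin{example}[The order $dJ$ is optimal]\label{ex:lower}
Let $n\ge2J$ and $k=\lceil(1+\eta)n/J\rceil+1\le3n/J$. Let $P$ consist of
$\lfloor n/k\rfloor$ disjoint directed cycles of length $k$, with all weights equal
to $1-t$, and of zero rows otherwise. The matrix $\cA(t)=(I-P)\otimes I_d$ satisfies
\eqref{eq:dom} for $0<t<1$. No subdomain of the size allowed in
Theorem~\ref{thm:main} contains a whole cycle, so the local matrices of $\cA(0)$ are
nonsingular. For every choice of such subdomains, at least $d\lfloor J/3\rfloor$
eigenvalues tend to one.
\end{example}

\begin{example}[Positive definiteness is not sufficient]\label{ex:spd}
Let $d=1$ and let $n$ be divisible by four. Let $\Pi$ be the orthogonal projection
whose kernel consists of the vectors $(g(1),\dots,g(n))^T$, where $g$ is a
polynomial of degree less than $n/4$. Then $\cA(t)=\Pi+tI$ is symmetric positive
definite for $t>0$. A nonzero vector in the kernel has more than $3n/4$ nonzero
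entries. Thus all principal submatrices of $\Pi$ of order at most $3n/4$ are
nonsingular. For every decomposition into subdomains of at most this size, at least
$n/4$ eigenvalues tend to one.
\end{example}

\section{Computing the subdomains}\label{sec:alg}

Lemma~\ref{lem:fixed} does not say how to find $a$. We now replace the fixed point
by repeated doubling, and the distances by random test vectors. Test vectors are
used in a similar role in algebraic multigrid~\cite{RonSafBra11}. The use of Cauchy
variables for $\ell_1$-distances is due to Indyk~\cite{Ind06}, and the removal of
interior points in rounds follows Linial and Saks~\cite{LinSak93}.

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:dom}. Let $P$, $1\le J\le n$, $0<\eta\le1$ and a number
$\bar\kappa\ge\kappa$ be given, and put $\lambda=\ln(4n\bar\kappa)$. There is a
randomized algorithm that solves exactly $O(\lambda^2)$ systems with $M$-matrices of
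the form $I-(I-D)P$, where $0\le D\le I$ is diagonal, and performs $n\lambda^{O(1)}$
further operations. With probability at least $1/2$ it returns $J$ subdomains with
$|\Omega_i|\le\lceil(1+\eta)n/J\rceil$ for which (i)--(iv) of
Theorem~\ref{thm:main} hold with
\[
q=O(\eta^{-2}\lambda^{11}),\qquad r=O(\lambda^3dJ/\eta).
\]
\end{theorem}

\begin{proof}
As in Proposition~\ref{prop:type} we may assume that
$s=\lfloor\eta n/(2J)\rfloor\ge1$. Put
\begin{gather*}
m=\lceil\log_2(32\bar\kappa)\rceil,\qquad k=\lceil4\ln(8(m+1)n^2)\rceil,\qquad
K=2k(m+1),\qquad L=\lceil\ln(8n)\rceil,\\
\Delta=\frac1{64m},\qquad w=\frac{\Delta}{36\ln(9n)},\qquad
\rho=\frac{\eta w}{128K}.
\end{gather*}

\emph{The algorithm.} Start with $V_0=V$ and $a^{(0)}=2^{-m}\one$, and write
$S_t=S(a^{(t)})$. In round $t=0,\dots,m$, draw $k$ vectors $c\in\R^n$ with
independent standard Cauchy entries. Split each into its positive and negative
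parts, $c=c^+-c^-$, and compute the two vectors $v=\one+S_tc^\pm$. We call
$\psi=\ln v$ a \emph{coordinate}. There are $K$ coordinates in total, each of which
costs one solve by \eqref{eq:S}.

For each new coordinate and each $j=1,\dots,L$, draw an independent uniform shift
of the grid $w\mathbb Z$. Two indices lie in the same \emph{$j$-cell of round $t$}
if, for every coordinate computed so far, their values lie in the same interval of
its $j$th grid. A cell is \emph{large} if it has more than $s$ elements. For $t<m$,
let $V_{t+1}$ be the union of the large cells of round $t$, and obtain $a^{(t+1)}$ by
doubling $a^{(t)}$ on $V_{t+1}$. Cells are refined from round to round. Hence the
sets $V_t$ decrease, and $a^{(t)}=2^{t-m}$ on $V_t$.

After the last round, call $x$ \emph{$(j,\rho)$-interior} if each of its coordinates
has distance more than $\rho$ from its $j$th grid. Let $U_j$ be the set of indices
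that are not $(i,2\rho)$-interior for any $i<j$. The \emph{pieces} are the nonempty
intersections of $U_j$ with the $j$-cells of round $m$, for $j=1,\dots,L$. Merge them
into $J$ subdomains as in Proposition~\ref{prop:type}. The cells can be found by
sorting, which gives the stated operation count.

\emph{Four events.} We claim that each of the following fails with probability at
most $1/8$.
\begin{enumerate}
\item[(a)] For all $t$, any two rows of $S_t$ whose indices share a cell of round $t$
have $\ell_1$-distance at most $\Delta$.
\item[(b)] All Cauchy variables have modulus at most $8nK$.
\item[(c)] Every index is $(j,\rho)$-interior for some $j$.
\item[(d)] $\sum_j|U_j|\le(1+\eta/2)\,n$.
\end{enumerate}
For (a), condition on the earlier rounds, and let $p$ and $p'$ be rows $x$ and $y$ of
$S_t$ with $\|p-p'\|_1>\Delta$. The variable $(p-p')c$ is Cauchy with scale
$\|p-p'\|_1$, so its modulus exceeds $\Delta$ with probability at least $1/2$. Also,
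$\PP(\max_i|c_i|>8n)\le1/8$ and $\EE[|c_i|;|c_i|\le8n]\le\ln(9n)$. By Markov's
inequality, $\sum_ip_i|c_i|\le8\ln(9n)$ with probability at least $3/4$. With
probability at least $1/4$, one of the two vectors $v$ therefore satisfies
\[
|v_x-v_y|>\Delta/2\qquad\text{and}\qquad v_x\le9\ln(9n).
\]
Then $|\psi_x-\psi_y|>w$, and $x$ and $y$ share no cell. Thus (a) fails with
probability at most $(m+1)n^2(3/4)^k\le1/8$.

Event (b) follows from a union bound. Each shift is drawn after its coordinate has
been computed. For fixed $x$, the $KL$ events that a coordinate of $x$ is within
$2\rho$ of one of its grids are therefore independent, and each has probability
$4\rho/w$. Consequently $\PP(x\in U_j)\le(\eta/32)^{j-1}$, and (c) fails with
probability at most $n\,32^{-L}\le1/8$. Finally,
$\EE\sum_{j\ge2}|U_j|\le\eta n/16$, so (d) follows from Markov's inequality. From now
on we assume (a)--(d).

\emph{The subdomains.} A large cell of round $m$ would lie in $V_m$, where
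$a^{(m)}=1$. Its rows of $S_m$ would be distinct unit vectors, contradicting (a).
So every piece has at most $s$ elements, and (d) gives the size bound
\eqref{eq:merge}.

Let $B_x$ consist of the indices all of whose coordinates differ from those of $x$
by at most $\rho$. Let $j$ be minimal such that $x$ is $(j,\rho)$-interior. Then
$B_x$ lies in one $j$-cell. It also lies in $U_j$, because an
$(i,2\rho)$-interior element of $B_x$ would make $x$ $(i,\rho)$-interior. Hence
$B_x$ lies in a subdomain.

\emph{The first condition in \eqref{eq:two}.} We use $a=a^{(m)}$. For $t=1,\dots,m$,
choose one index in each large cell of round $t-1$, and let $\mu_t$ be the sum of
the corresponding rows of $S_{t-1}$. There are at most $Ln/(s+1)\le2LJ/\eta$ such
cells. By (a), the rows of $S_{t-1}$ with indices in $V_t$ have excess at most
$\Delta$ over $\mu_t$. On the columns in $V_t$, every row of $S_{t-1}$ is a subconvex
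combination of these rows, as one sees by stopping the walk when it enters $V_t$.

Put $V_{m+1}=\emptyset$. The inverse in \eqref{eq:S} decreases entrywise as $a$
increases. Hence $S_m\le2S_{t-1}$ on the columns in $V_t\setminus V_{t+1}$ for
$t\ge1$. On the columns in $V_0\setminus V_1$ we have $S_m\le S_0$, and the rows of
$S_0$ sum to at most $2^{-m}\kappa\le1/32$. Every row of $S_m$ thus has excess at
most $1/32+2m\Delta=1/16$ over $\mu=2\sum_t\mu_t$. Each index lies in at most $L$
subdomains, so
\[
\sum_i\mu(\Omega_i)\le L\,\mu(V)\le4mL^2J/\eta .
\]

\emph{The second condition in \eqref{eq:two}.} Consider a vector $v=\one+S_tg$ from
round $t$, where $g=c^\pm$. Let $Y$ be the martingale from the proof of
Proposition~\ref{prop:type} for the probabilities $a^{(t)}$. Then
$Z_\tau=1+\sum_{y\in V}Y_\tau(y)g_y\ge1$ has expectation $v_x$ for every almost
surely finite stopping time $\tau$ of the walk. With $\vartheta(z)=z-1-\ln z\ge0$ we
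get
\[
\ln v_x=\EE_x\bigl[\ln Z_\tau+\vartheta(Z_\tau/v_x)\bigr]
\ge\EE_x\bigl[\ln v_{X_\tau}+\vartheta(v_{X_\tau}/v_x);\,\cN_\tau\bigr].
\]
Here $\cN_\tau$ refers to $a^{(t)}$. The inequality remains true for
$a^{(m)}\ge a^{(t)}$, since the integrand is nonnegative.

Sum this over all coordinates, and note that $\vartheta(z)\ge\rho^2/3$ if
$|\ln z|\ge\rho$. Lemma~\ref{lem:potential} then applies with the sum of the
coordinates as $\Phi$, with $\gamma=\rho^2/3$ and, by (b), with
$\Lambda=K\ln(1+8nK)$. By Lemma~\ref{lem:transfer} the decomposition has type
$(q,\omega)$, where
\[
q=\lceil48\Lambda/\rho^2\rceil=O(\eta^{-2}\lambda^{11}),\qquad
\omega=8mL^2J/\eta .
\]
This is all that the proof of Theorem~\ref{thm:main} uses.
\end{proof}

\section{Application to discretized convection-diffusion equations}
\label{sec:application}

Consider the system
\begin{equation}\label{eq:bvp}
-\epsilon\nabla^2u+(\mathbf w\cdot\nabla)u+\mathbf Cu=f
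\quad\text{in }(0,1)^{\mathsf d},\qquad\epsilon>0,
\end{equation}
for a function $u$ with values in $\R^d$, with Dirichlet boundary conditions. The
flow $\mathbf w$ is arbitrary. The matrix-valued coefficient $\mathbf C$ satisfies
$\mathbf C+\mathbf C^T\succeq2\beta I$ for some $\beta\ge0$.

We use the standard upwind differences on any tensor product mesh with $n$ interior
nodes. For neighboring interior nodes this gives $A_{xy}=-\alpha_{xy}I$ with
$\alpha_{xy}>0$. The diagonal blocks are $A_{xx}=\alpha_xI+\mathbf C(x)$, where
$\alpha_x$ is the sum of the weights $\alpha_{xy}$ over all neighbors, including
those on the boundary. In the Euclidean norm we have
$\|A_{xx}^{-1}\|\le1/(\alpha_x+\beta)$, and hence
\[
P_{xy}\le\frac{\alpha_{xy}}{\alpha_x+\beta}.
\]
The matrix $P$ is irreducible, its rows sum to at most one, and the rows next to the
boundary sum to less than one. Thus \eqref{eq:dom} holds. If $\beta>0$, then also
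$\kappa\le1+\max_x\alpha_x/\beta$. When $\mathbf C$ has a large skew-symmetric part,
$\cA$ need not be an $H$-matrix.

\begin{corollary}\label{cor:cd}
For the upwind discretization of \eqref{eq:bvp}, Theorem~\ref{thm:main} holds with
values of $q$ and $r$ that are independent of $\epsilon$, $\mathbf w$, $\mathbf C$
and the mesh widths.

Suppose in addition that $d$, $\mathsf d$ and $\beta>0$ are fixed, $\epsilon\le1$ and
$\|\mathbf w\|_2\le1$. Let the mesh have $N\ge3$ intervals per direction, all of
length at least $c\,\epsilon/N$ for a fixed $c>0$, as is the case for Shishkin
meshes. Then there are two subdomains, each with at most $\lceil3n/4\rceil$ nodes,
for which preconditioned GMRES reduces the residual norm by any factor
$0<\delta<1$ in
\[
O\bigl(\ln^3(N)\,\ln(N/(\epsilon\delta))\bigr)
\]
steps in exact arithmetic, uniformly in $\mathbf w$ and $\mathbf C$.
\end{corollary}

\begin{proof}
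The first part follows from \eqref{eq:dom}. Under the additional assumptions
$\alpha_x=O(N^2/\epsilon)$, so $\ln(2nd\kappa)=O(\ln(N/\epsilon))$. Now apply
Theorem~\ref{thm:main}(iv) with $J=2$ and $\eta=1/2$.
\end{proof}

For comparison, the rank argument of~\cite{EchLieTic21} gives
$O(N^{\mathsf d-1})$ steps for a straight interface. The last example shows that
the subdomains in Theorem~\ref{thm:main} have to depend on the flow.

\begin{example}\label{ex:flow}
Divide an $N\times N$ grid, with $N$ divisible by eight, into $N/2$ concentric square
loops. Let $x^-$ be the predecessor of $x$ on its loop, and put
$(\cA(t)u)_x=u_x-(1-t)u_{x^-}$. This is a scaled upwind discretization of a
circulating flow with small reaction, in the limit of vanishing diffusion.

Take two horizontal strips of $3N/4$ mesh lines each as subdomains. None of the $N/8$
outer loops lies in a single strip. The loops are decoupled, so the observation
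before Example~\ref{ex:lower} applies to each outer loop. At least $N/8$ eigenvalues
of $T$ therefore tend to one as $t\to0$, although half of the grid belongs to the
overlap. In contrast, $T=0$ if the subdomains are unions of loops.
\end{example}

\section{Concluding discussion}\label{sec:conclusions}

Under the dominance assumption \eqref{eq:dom} there are balanced subdomains with
small overlap for which the preconditioned matrix has $O(d/\eta)$ small eigenvalues
per subdomain, and all other eigenvalues have modulus at least of order
$\eta^2/\ln^3(4n)$. We close with an extension and some limitations.

\subsection*{Generalized block diagonal dominance}
Suppose only that $P$ has spectral radius less than one. Then $z=(I-P)^{-1}\one$ is
positive and $Pz\le z$. The similarity transformation with $\diag(z_xI_d)$ produces a
matrix that satisfies \eqref{eq:dom}, and it transforms $T$ in the same way. Hence
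Theorem~\ref{thm:main}(i) remains valid, and (ii) and (iii) hold in the norm
$\max_x\|u_x\|/z_x$. For $d=1$ this includes all nonsingular $M$-matrices and all real
$H$-matrices with a nonsingular comparison matrix.

\subsection*{Constants and logarithms}
We have not optimized the constants. As they stand, the bounds do not improve on
$N+1$ steps for meshes of practical size. For the constant flow considered
in~\cite{EchLieTic21}, the bounds of that paper are much sharper than ours. We do not
know whether $\ln n$ can be replaced by $\ln J$ in Theorem~\ref{thm:main}(i), or what
the best dependence on $\eta$ is.

\subsection*{Subdomains and coarse spaces}
The subdomains need not be connected. We control their sizes, but not the cost of
the local solves. The coarse spaces in (ii) and (iii) come from a global singular
value decomposition, and the test space involves $\cA^{-T}$. It is open whether
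locally computed coarse spaces attain the same bounds. The GMRES bound is not
affected by this question, since it uses no coarse space.

\subsection*{Cost of the construction}
Theorem~\ref{thm:alg} assumes exact solves with scalar matrices of order $n$. For
$d=1$ these are of the same kind as the original system. However, the resulting
subdomains serve all right hand sides, and all block matrices, of any block size,
that have the same comparison matrix.

\begin{thebibliography}{99}

\bibitem{AldJolRee23}
H.~Al Daas, P.~Jolivet, and T.~Rees, \emph{Efficient algebraic two-level Schwarz
preconditioner for sparse matrices}, SIAM J. Sci. Comput., 45 (2023),
pp.~A1199--A1213.

\bibitem{AroBarSte15}
S.~Arora, B.~Barak, and D.~Steurer, \emph{Subexponential algorithms for unique games
and related problems}, J. ACM, 62 (2015), Art.~42.

\bibitem{BenEtAl15}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin, \emph{Disorder, entropy and
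harmonic functions}, Ann. Probab., 43 (2015), pp.~2332--2373.

\bibitem{BenFroNabSzy01}
M.~Benzi, A.~Frommer, R.~Nabben, and D.~B. Szyld, \emph{Algebraic theory of
multiplicative Schwarz methods}, Numer. Math., 89 (2001), pp.~605--639.

\bibitem{BooEtAl23}
N.~Bootland, V.~Dolean, I.~G. Graham, C.~Ma, and R.~Scheichl, \emph{Overlapping
Schwarz methods with GenEO coarse spaces for indefinite and nonself-adjoint
problems}, IMA J. Numer. Anal., 43 (2023), pp.~1899--1936.

\bibitem{BruPedSzy04}
R.~Bru, F.~Pedroche, and D.~B. Szyld, \emph{Overlapping additive and multiplicative
Schwarz iterations for $H$-matrices}, Linear Algebra Appl., 393 (2004), pp.~91--105.

\bibitem{CaiWid93}
X.-C. Cai and O.~B. Widlund, \emph{Multiplicative Schwarz algorithms for some
nonsymmetric and indefinite problems}, SIAM J. Numer. Anal., 30 (1993), pp.~936--952.

\bibitem{Doo53}
J.~L. Doob, \emph{Stochastic Processes}, Wiley, New York, 1953.

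\bibitem{EchLieNab18}
C.~Echeverr\'{\i}a, J.~Liesen, and R.~Nabben, \emph{Block diagonal dominance of
matrices revisited: bounds for the norms of inverses and eigenvalue inclusion sets},
Linear Algebra Appl., 553 (2018), pp.~365--383.

\bibitem{EchLieSzyTic18}
C.~Echeverr\'{\i}a, J.~Liesen, D.~B. Szyld, and P.~Tich\'y, \emph{Convergence of the
multiplicative Schwarz method for singularly perturbed convection-diffusion problems
discretized on a Shishkin mesh}, Electron. Trans. Numer. Anal., 48 (2018),
pp.~40--62.

\bibitem{EchLieTic21}
C.~Echeverr\'{\i}a, J.~Liesen, and P.~Tich\'y, \emph{Analysis of the multiplicative
Schwarz method for matrices with a special block structure}, Electron. Trans. Numer.
Anal., 54 (2021), pp.~31--50.

\bibitem{GalEfe10}
J.~Galvis and Y.~Efendiev, \emph{Domain decomposition preconditioners for multiscale
flows in high-contrast media}, Multiscale Model. Simul., 8 (2010), pp.~1461--1483.

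\bibitem{Ind06}
P.~Indyk, \emph{Stable distributions, pseudorandom generators, embeddings, and data
stream computation}, J. ACM, 53 (2006), pp.~307--323.

\bibitem{Joh48}
F.~John, \emph{Extremum problems with inequalities as subsidiary conditions}, in
Studies and Essays Presented to R.~Courant on his 60th Birthday, Interscience, New
York, 1948, pp.~187--204.

\bibitem{KelMad09}
J.~A. Kelner and A.~Madry, \emph{Faster generation of random spanning trees}, in
Proc. 50th IEEE Symposium on Foundations of Computer Science, 2009, pp.~13--21.

\bibitem{LinSak93}
N.~Linial and M.~Saks, \emph{Low diameter graph decompositions}, Combinatorica, 13
(1993), pp.~441--454.

\bibitem{MilPenXu13}
G.~L. Miller, R.~Peng, and S.~C. Xu, \emph{Parallel graph decompositions using random
shifts}, in Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures,
2013, pp.~196--203.

\bibitem{Nev93}
O.~Nevanlinna, \emph{Convergence of Iterations for Linear Equations}, Birkh\"auser,
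Basel, 1993.

\bibitem{Pie87}
A.~Pietsch, \emph{Eigenvalues and $s$-Numbers}, Cambridge University Press,
Cambridge, 1987.

\bibitem{RonSafBra11}
D.~Ron, I.~Safro, and A.~Brandt, \emph{Relaxation-based coarsening and multiscale
graph organization}, Multiscale Model. Simul., 9 (2011), pp.~407--423.

\bibitem{Rot60}
G.-C. Rota, \emph{On models for linear operators}, Comm. Pure Appl. Math., 13 (1960),
pp.~469--472.

\bibitem{SauEtAl25}
A.~Saunier, L.~Agelas, A.~Anciaux Sedrakian, I.~Ben Gharbia, and X.~Claeys,
\emph{Hierarchical matrix approximability of inverse of convection dominated finite
element matrices}, arXiv:2512.04824, 2025.

\bibitem{Sch18}
A.~Schild, \emph{An almost-linear time algorithm for uniform random spanning tree
generation}, in Proc. 50th ACM Symposium on Theory of Computing, 2018, pp.~214--227.

\bibitem{SpiEtAl14}
N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl,
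\emph{Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems
in the overlaps}, Numer. Math., 126 (2014), pp.~741--770.

\bibitem{TosWid05}
A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and
Theory}, Springer, Berlin, 2005.

\end{thebibliography}
\end{document}
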